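\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pa}{\mathrm{pa}}
\DeclareMathOperator{\tr}{tr}

\title{On the Exact Minimax Risk of Kolmogorov--Arnold Network\\ and Deep Compositional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Arnold Networks (KANs) and other deep compositional models build a regression function
from unknown functions of few variables. Their minimax risk is known only up to constant or
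logarithmic factors. We determine its leading term. For every architecture whose components lie in a
Sobolev space embedded in $C^1$, every ball of networks and every design distribution, this term is the
largest Pinsker risk among the tangent ellipsoids of the ball. No identifiability is assumed. One
estimator attains it simultaneously over all balls and any countable family of architectures, without
knowing the architecture, smoothness, radius, noise level or design. For KANs of any depth we prove a
Weyl law for the tangent kernel. Near a network with pairwise transversal features it gives the scaling
law in closed form: the risk is that of univariate regression on an interval whose length is an explicit
integral of the backpropagated sensitivities. We show that redundant units can make the risk strictly
larger than this formula, and that the smoothness condition, which for KANs is $r>3/2$, cannot be weakened.
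\end{abstract}

\section{Introduction}

Classical nonparametric regression has two levels of optimality theory. \citet{stone1982} found the
best possible rate. \citet{pinsker1980} and \citet{nussbaum1985} found the asymptotic risk itself over
Sobolev balls, and \citet{efromovich1984} showed that it can be attained without knowing the ball.
The second level is the one that tells us how many observations a given accuracy requires, and that
distinguishes among the many estimators with the same rate.

The theory of deep models is at the first level. For compositions of smooth functions the exponent is
set by the hardest component \citep{horowitz2007,schmidthieber2020,kohler2021,nagler2026}. KANs
\citep{liu2024} take all components to be univariate, and were proposed partly for the scaling laws
that result. For two-layer KANs of smoothness $r$, \citet{liu2025} place the minimax risk between
$c\,n^{-2r/(2r+1)}$ and $C(\log n/n)^{2r/(2r+1)}$. They attribute the gap to the nonlinearity of the
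model, and point to non-identifiability as the obstacle to a finer analysis. Even a bound without
the logarithm leaves a basic question open: how much harder is it to learn a composition than to learn a
linear model whose features are given? We show that, to first order, learning the features costs
nothing, and we compute what remains.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a Pinsker theorem for compositional models of any depth, with univariate or multivariate
components and additive or multiplicative nodes (Theorem~\ref{thm:main}). It holds on whole balls,
including all their non-identifiable and degenerate networks.
\item We construct one estimator that attains this risk over all balls and architectures at once
(Theorem~\ref{thm:adapt}).
\item We compute the local minimax risk of a KAN in closed form (Theorem~\ref{thm:law}).
\item We show that this formula can fail, in the unfavorable direction, at a network with a duplicated
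unit (Proposition~\ref{prop:twin}). For $r\le 3/2$ even the univariate rate fails
(Proposition~\ref{prop:threshold}).
\end{itemize}

\paragraph{Relation to prior results.}
The closest results on composition are those of \citet{horowitz2007}, who obtain the univariate rate
without a logarithm for nested additive models, and of \citet{liu2025}. We claim no novelty for the
order of the risk. That order reflects the structure of the target, since spline KANs do not avoid the curse
of dimensionality on isotropic classes \citep{ni2026}. Exact constants are known for additive and related
models \citep{golubev1992,horowitz2006}, in which the unknown functions enter linearly. We know of none
for a model in which unknown functions are composed with one another.

Several tools are borrowed. The linear filter and the Gaussian prior are Pinsker's. The tangent kernel
is a function-space version of that of \citet{jacot2018}. Bounding small-ball probabilities by covering
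numbers goes back to \citet{kuelbs1993}, and hold-out selection is standard \citep{wegkamp2003}. The
entropy bound and the perturbation method for eigenvalue asymptotics are due to
\citet{birman1967,birman1980}. What is new is the two-sided reduction of a singular nonlinear model to
its tangent spaces, and the spectral analysis of these spaces for KANs.

\section{Setup}

We observe $Y_i=f(X_i)+\varepsilon_i$ with $X_i\in[0,1]^d$, $i=1,\dots,n$, and write $\|\cdot\|_P$ for
the $L^2$ norm under the law $P$ of $X_i$.

An \emph{architecture} is a finite list of nodes. The first $d$ are the inputs, $u_j(x)=x_j$. Each later
node $v$ has a list $\pa(v)$ of $d_v\ge1$ earlier nodes, and
\[
u_v=\begin{cases}
A_v(u_{\pa(v)}), & A_v \text{ a given polynomial (fixed node)},\\
g_v(u_{\pa(v)}), & g_v\in H^{r_v}(\R^{d_v}) \text{ unknown (trainable node)}.
\end{cases}
\]
The smoothness indices $r_v$ are part of the architecture. The parameter $\theta=(g_v)$ ranges over the
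Hilbert space $\cH$ with norm
\[
\|\theta\|^2=\sum_v(2\pi)^{-d_v}\int(1+|\xi|^{2r_v})\,|\hat g_v(\xi)|^2\,d\xi ,
\]
and $f_\theta$ denotes the last node. A \emph{KAN} is an architecture in which every trainable node has
$d_v=1$ and $r_v=r$. For integer $r$ its norm is given by $\sum_v\int\{g_v^2+(g_v^{(r)})^2\}$. Sums and
products are fixed nodes, so this includes the model of \citet{liu2025},
\begin{equation}
f=\sum_{q=1}^Q g_q(z_q),\qquad
z_q=\sum_{j=1}^d\psi_{qj}(x_j)\quad\text{or}\quad z_q=\prod_{j=1}^d\psi_{qj}(x_j),
\label{eq:twolayer}
\end{equation}
as well as deeper networks and skip connections.

\subsection{Assumptions}

\begin{assumption}[Sampling]\label{ass:noise}
The $X_i$ are i.i.d.\ with an arbitrary law $P$. The $\varepsilon_i$ are i.i.d.\
$\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the design.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
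Every trainable node has $r_v>1+d_v/2$.
\end{assumption}

Put
\[
s=\min_v \frac{r_v}{d_v}>\frac12,\qquad k=n^{1/(2s+1)},\qquad \Delta_n=n^{-2s/(2s+1)}=k^{-2s}=k/n .
\]
For $\theta^*\in\cH$ and $B>0$ we study the ball $\Theta=\{\theta:\|\theta-\theta^*\|\le B\}$ and its
minimax risk
\[
R_n(\theta^*,B)=\inf_{\hat f}\ \sup_{\theta\in\Theta}\ \E_\theta\|\hat f-f_\theta\|_P^2 .
\]
The estimators in the infimum may depend on $\Theta$, $P$ and $\sigma$.

\paragraph{The tangent ellipsoid.}
Under Assumption~\ref{ass:smooth} all components are $C^1$. By the chain rule, the derivative of
$\theta\mapsto f_\theta$ in a direction $h=(h_v)\in\cH$ is
\begin{equation}
(T_\theta h)(x)=\sum_v p_v(x)\,h_v\big(u_{\pa(v)}(x)\big).
\label{eq:tangent}
\end{equation}
Here the \emph{sensitivity} $p_v=\partial f_\theta/\partial u_v$ is the quantity computed by
backpropagation. Let $\lambda(\theta)=(\lambda_1\ge\lambda_2\ge\cdots)$ be the eigenvalues of the tangent
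kernel operator $T_\theta T_\theta^*$ on $L^2(P)$. Define $G(y)=(1-y^{-1/2})_+^2$, with $G(0)=0$, and
\begin{equation}
\Phi(\lambda,t)=\sum_j G(\lambda_j/t),\qquad
\cP_n(\lambda,\rho)=\inf_{t>0}\Big\{\rho^2t+\frac{\sigma^2}{n}\,\Phi(\lambda,t)\Big\}.
\label{eq:pinsker}
\end{equation}
This is Pinsker's risk for an ellipsoid with semi-axes $\rho\sqrt{\lambda_j}$. Finally, let
$\rho(\theta)=(B^2-\|\theta-\theta^*\|^2)^{1/2}$. This is the radius left at $\theta$ in directions
orthogonal to $\theta-\theta^*$.

\section{Main Results}

Appendix~\ref{app:background} lists the published facts that we use, and Appendix~\ref{app:proofs}
contains the proofs.

\begin{theorem}[Exact minimax risk]\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold, and put
$S_n(\theta^*,B)=\sup_{\theta\in\Theta}\cP_n(\lambda(\theta),\rho(\theta))$. Then
$S_n(\theta^*,B)=O(\Delta_n)$ and
\[
R_n(\theta^*,B)=S_n(\theta^*,B)+o(\Delta_n),
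\]
both uniformly in $P$. The upper bound is attained by a network $f_{\hat\theta}$ with
$\hat\theta\in\Theta$, constructed without using $P$ or $\sigma$.
\end{theorem}

In particular $R_n/S_n\to1$ whenever the minimax risk has the order $\Delta_n$.

\begin{theorem}[Exact adaptation]\label{thm:adapt}
Fix a countable family of architectures satisfying Assumption~\ref{ass:smooth}, for example all those
with sum and product nodes and rational $r_v$. There is one sequence of estimators $\hat f_n$ such that,
under Assumption~\ref{ass:noise}, for every architecture in the family and all $\theta^*,B,P,\sigma$,
\[
\sup_{\theta\in\Theta}\E_\theta\|\hat f_n-f_\theta\|_P^2\le R_n(\theta^*,B)+o(\Delta_n).
\]
\end{theorem}

\paragraph{Why the features are free.}
Describing a network to the target accuracy $\sqrt{\Delta_n}$ takes up to order $k$ bits. Because the
linearization error is superlinear, only $k^\beta$ bits, with $\beta<1$, are needed to name a point at which
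the linearization has that accuracy. The ball therefore splits into $e^{o(k)}$ convex cells, on each of which
the model is essentially affine. Our estimator expands at the point of each cell nearest to $\theta^*$,
applies Pinsker's filter, and chooses the cell on held-out data. The choice costs $o(k/n)$. It never has to
decide between equivalent networks, which is why identifiability plays no role.

For the lower bound we condition Pinsker's prior on the region where the linearization is accurate. That
region may have tiny prior probability, but the probability is at least $e^{-o(k)}$. In the linear model,
an estimator beats Pinsker's risk by a fixed multiple of $\Delta_n$ with probability at most $e^{-ck}$.
The lower bound therefore survives the conditioning.

\subsection{The Scaling Law of a KAN}

Consider a KAN, and let $P$ have a density. Call a node $w$ a \emph{feature} if it is the argument of some
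trainable node. Let $\mathbf p_w(x)$ be the vector of sensitivities of the trainable nodes with argument
$w$. If $\nabla u_w\neq0$ almost everywhere, the matrix-valued measure
\[
A\mapsto\E\big[\mathbf p_w(X)\mathbf p_w(X)^{\top}\,\mathbf 1\{u_w(X)\in A\}\big]
\]
has a positive semidefinite density $W_w$ on $\R$ (Lemma~\ref{lem:tv}). Define the \emph{effective length}
\begin{equation}
V(\theta)=\sum_{w}\int_\R\tr\big(W_w(y)^{1/(2r)}\big)\,dy .
\label{eq:V}
\end{equation}
Call $\theta$ \emph{transversal} if, at almost every point of $[0,1]^d$, the gradients of its features are
nonzero and pairwise linearly independent. The condition is only pairwise, so for $d\ge2$ it does not
limit the width or the depth.

\begin{theorem}[Local minimax constant]\label{thm:law}
Let Assumption~\ref{ass:noise} hold with $P$ having a density, let $r\ge2$ be an integer, and let
$\theta^*$ be a transversal KAN. Then
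\begin{equation}
\lim_{B\to0}\ \limsup_{n\to\infty}\ \frac{n^{2r/(2r+1)}R_n(\theta^*,B)}{B^{2/(2r+1)}}
=(2r+1)^{\frac1{2r+1}}\left(\frac{r\,\sigma^2\,V(\theta^*)}{\pi(r+1)}\right)^{\frac{2r}{2r+1}},
\label{eq:law}
\end{equation}
and the same holds with $\liminf$ in place of $\limsup$. For every fixed $B$ the $\liminf$ is at least the
right-hand side.
\end{theorem}

The right-hand side is Pinsker's constant for a single function observed in white noise on an interval of
length $V(\theta^*)$. Depth, width, input dimension and design enter only through this number. By
Theorem~\ref{thm:adapt}, one estimator attains \eqref{eq:law} at every transversal network.

For \eqref{eq:twolayer} with additive units and uniform design, let $\nu_q$ be the density of $z_q(X)$ and
let $\mathbf g=(g_q'(z_q(X)))_{q\le Q}$. Then
\[
V=\sum_{q=1}^Q\int\nu_q^{1/(2r)}+\sum_{j=1}^d\int_0^1\tr\Big(\E[\mathbf g\mathbf g^\top\mid X_j=y]^{1/(2r)}\Big)\,dy .
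\]
For a single unit with $g_1=\mathrm{id}$ on the range of $z_1$, this is $V=d+\int\nu_1^{1/(2r)}$. The term $d$
is the cost of the additive model, and the integral is the price of not knowing the link. An unbounded
density $\nu_q$ does no harm, because the exponent $1/(2r)$ is below one.

\subsection{Redundant Units and the Smoothness Threshold}

One might expect coinciding features to reduce the risk, since they span fewer directions. But every
neighborhood of such a network contains features that differ at exactly the scale resolved by the sample,
and these can be harder than transversal features.

\begin{proposition}[A price for redundancy]\label{prop:twin}
Let Assumption~\ref{ass:noise} hold with $P$ uniform. Take \eqref{eq:twolayer} with additive units,
$d=Q=2$ and an integer $r\ge2$. Let $\theta^*$ have $g_1=g_2=0$, $\psi_{12}=\psi_{22}=0$, and
$\psi_{11}=\psi_{21}=\mathrm{id}$ on $[0,1]$, so that $V(\theta^*)=2$. There is $\delta_r>0$ such that, for
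every $B$, the $\liminf$ over $n$ of the ratio in \eqref{eq:law} is at least $1+\delta_r$ times the
right-hand side.
\end{proposition}

This is why Theorem~\ref{thm:main} is stated in terms of eigenvalues, with the supremum over networks taken
separately for each $n$.

\begin{proposition}[Assumption~\ref{ass:smooth} is sharp for KANs]\label{prop:threshold}
Let Assumption~\ref{ass:noise} hold with $P$ uniform. For \eqref{eq:twolayer} with additive units and
$1/2<r\le3/2$, we have $n^{2r/(2r+1)}R_n(0,B)\to\infty$ for every $B>0$.
\end{proposition}

Thus $L^2$-Sobolev control of the outer functions gives the univariate rate exactly when $r>3/2$.

\section{Conclusion}

To first order, a deep compositional model is exactly as hard to estimate as its least favorable tangent
ellipsoid, and this risk can be attained without knowing the model. For a KAN with transversal features,
the local risk is that of a univariate problem of length $V$.

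Our estimator examines $\exp(O(k^\beta))$ cells, so it does not run in polynomial time. We do not determine
the constant achieved by spline least squares or by gradient descent. Theorem~\ref{thm:main} identifies
$R_n$ for every ball, but we do not show that $S_n/\Delta_n$ converges. Proposition~\ref{prop:twin}
indicates that a closed form for the limit would have to account for nearly redundant networks.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Background}\label{app:background}

\begin{enumerate}
\item[(F1)] \emph{Sobolev embedding.} If $0<\gamma<1$ and $a>1+\gamma+q/2$, then $H^a(\R^q)$ embeds
continuously into the space of bounded functions with bounded, $\gamma$-H\"older gradient.
\item[(F2)] \emph{Entropy} \citep{birman1967}. Let $a>q/2$. For every $\delta>0$, a bounded subset of
$H^a(\R^q)$ is covered by $\exp(C\delta^{-q/a})$ balls of radius $\delta$ in the supremum norm over a fixed cube.
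\item[(F3)] \emph{Anderson's inequality} \citep{anderson1955}. If $Z$ is a centered, possibly degenerate,
Gaussian vector and $A$ is closed, convex and symmetric, then $\Pr(Z\in z+A)\le\Pr(Z\in A)$ for all $z$.
\item[(F4)] \emph{Chi-square tails} \citep[Lemma~1]{laurent2000}. Let $a_j\ge0$, let $\zeta_j$ be independent
standard normal variables, and put $U=\sum_ja_j(\zeta_j^2-1)$. Each of the events
$U\ge2|a|_2\sqrt y+2|a|_\infty y$ and $U\le-2|a|_2\sqrt y$ has probability at most $e^{-y}$.
\item[(F5)] \emph{Change of measure.} For probability measures $\mathbb P,\mathbb Q$ and an event $E$, the
data-processing inequality gives
$\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2$.
\end{enumerate}

\section{Proofs}\label{app:proofs}

In the proofs of Theorems~\ref{thm:main} and~\ref{thm:adapt}, the constants $C$ depend only on the
architecture, $\sigma$ and an upper bound for $\|\theta^*\|+B$. Constants $c_\eta,C_\eta$ and terms $o(\cdot)$
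may also depend on a fixed $\eta\in(0,1)$. None of them depends on $\theta\in\Theta$ or on $P$. We write
$\Delta=\Delta_n$.

By (F1) and induction on the nodes, there is $K$ such that all node values lie in $[-K,K]$ for
$\theta\in\Theta$. Put
\[
|h|_0=\max_v\sup_{[-K,K]^{d_v}}|h_v|,\qquad |h|_1=\max_v\sup_{[-K,K]^{d_v}}|\nabla h_v| .
\]
The sensitivities are bounded on $\Theta$, so $\|T_\theta h\|_\infty\le C|h|_0$. Fix $\gamma\in(0,1)$ with
$r_v>1+\gamma+d_v/2$ for all $v$, and then $\beta<1$ with $\beta(s+\gamma/2)>s$. Set
\[
m=k^\beta,\qquad \cD=\{h\in\cH:\ |h|_0\le m^{-s},\ |h|_1\le m^{-1/2}\}.
\]
The set $\cD$ is closed, convex and symmetric.

\subsection{Four lemmas}

\begin{lemma}[Few affine pieces]\label{lem:cells}
(a) A ball of radius $B$ in $\cH$ is covered by $e^{Cm}$ translates of $\frac12\cD$.

(b) Uniformly over $\theta\in\Theta$ and $h\in\cD$ with $\theta+h\in\Theta$,
\[
\|f_{\theta+h}-f_\theta-T_\theta h\|_\infty=o(\sqrt\Delta).
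\]
\end{lemma}

\begin{proof}
(a) By (F2), the ball is covered by $e^{Cm}$ sets of $|\cdot|_0$-diameter $m^{-s}/2$. The partial
derivatives of $h_v$ are bounded in $H^{r_v-1}$, and $d_v/(r_v-1)<2$. So the ball is also covered by $e^{Cm}$
sets of $|\cdot|_1$-diameter $m^{-1/2}/2$. Intersect the two covers.

(b) Let $u_v$ and $\tilde u_v$ be the nodes of $\theta$ and $\theta+h$. Induction gives
$|\tilde u_v-u_v|\le C|h|_0$. At a trainable node write $y=u_{\pa(v)}$ and $\tilde y=\tilde u_{\pa(v)}$. Then
\begin{align*}
\tilde u_v-u_v={}&h_v(y)+\nabla g_v(y)\cdot(\tilde y-y)\\
&+\big[h_v(\tilde y)-h_v(y)\big]+\big[g_v(\tilde y)-g_v(y)-\nabla g_v(y)\cdot(\tilde y-y)\big].
\end{align*}
The two brackets are at most $C|h|_1|h|_0$ and $C|h|_0^{1+\gamma}$ in absolute value. The same holds at a
fixed node, with $h_v=0$ and $A_v$ in place of $g_v$. The first line is the chain-rule recursion that defines
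\eqref{eq:tangent}. By a second induction, the total remainder is at most
\[
C|h|_0(|h|_1+|h|_0^\gamma)\le Cm^{-s-\gamma/2}=o(k^{-s}).\qedhere
\]
\end{proof}

\begin{lemma}[Eigenvalue count]\label{lem:count}
(a) Let $T$ be a linear map from $\cH$ into a Hilbert space with $\|Th\|\le A|h|_0$. Then at most
$C(A^2/t)^{1/(2s)}$ eigenvalues of $TT^*$ exceed $t$.

(b) Let $\theta\in\Theta$, $\rho\le B$ and $\eta\in(0,1]$. Then
\begin{equation}
\cP_n(\lambda(\theta),\rho)\le\rho^2\Delta/\eta+C\eta^{1/(2s)}\Delta .
\label{eq:crude}
\end{equation}
Restricting the infimum in \eqref{eq:pinsker} to $t\in[\eta\Delta,\Delta/\eta]$ increases it by at most
$C\eta^{1/(2s)}\Delta$.
\end{lemma}

\begin{proof}
(a) If $N$ eigenvalues exceed $t$, the image of the unit ball contains an $N$-dimensional ball of radius
$\sqrt t$. Covering this by balls of radius $\sqrt t/2$ takes at least $2^N$ of them. By (F2),
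$\exp(C(A/\sqrt t)^{1/s})$ suffice.

(b) The function $\Phi(\lambda(\theta),t)$ is nonincreasing in $t$, and is at most $Ct^{-1/(2s)}$ by (a).
Hence $\sigma^2\Phi(\lambda(\theta),\Delta/\eta)/n\le C\eta^{1/(2s)}\Delta$. This gives \eqref{eq:crude}, and
it bounds the cost of lowering $t$ to $\Delta/\eta$. Raising $t$ to $\eta\Delta$ costs at most $B^2\eta\Delta$,
and $\eta\le\eta^{1/(2s)}$.
\end{proof}

Taking $\eta=1$ in \eqref{eq:crude} gives $S_n\le C\Delta$.

\begin{lemma}[Empirical norms]\label{lem:norms}
Fix $\theta\in\Theta$ and constants $R,c_0>0$, and put $\alpha=\sqrt\Delta/\log n$. Let $\|\cdot\|_{n_1}$ be the
empirical norm of $n_1\ge n/2$ design points. For large $n$, with probability at least $1-e^{-k}$,
\[
\big|\,\|T_\theta h\|_{n_1}-\|T_\theta h\|_P\big|\le3\alpha
\qquad\text{for all $h$ with }\|h\|\le R,\ |h|_0\le Rk^{-c_0}.
\]
\end{lemma}

\begin{proof}
These functions are bounded by $a=CRk^{-c_0}$. Let $\varphi$ be one of them. If its two norms differ by more
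than $\alpha$, their squares differ by more than $\alpha\max(\alpha,\|\varphi\|_P)$. The variable
$\varphi(X)^2$ is at most $a^2$ and has variance at most $a^2\|\varphi\|_P^2$. By Bernstein's inequality this
event has probability at most $2\exp(-n_1\alpha^2/(3a^2))$. The exponent has order $k^{1+2c_0}/\log^2n$.
By (F2) the class contains an $\alpha$-net in supremum norm of log-cardinality $O(k\log^{1/s}n)$. Take a
union bound over this net.
\end{proof}

\begin{lemma}[Hold-out selection]\label{lem:select}
Let $f,f_1,\dots,f_M$ be bounded by $A$, and let $\hat\jmath$ minimize the squared prediction error of $f_j$ on $N$
fresh observations. For $\delta\in(0,1)$ and an absolute constant $C$,
\[
\E\|f_{\hat\jmath}-f\|_P^2\le(1+\delta)\min_j\|f_j-f\|_P^2+\frac{C(A^2+\sigma^2)\log(2M)}{\delta N}.
\]
\end{lemma}

\begin{proof}
Put $A_1=A^2+\sigma^2$ and $e_j=\|f_j-f\|_P^2$. The excess loss
$Z_j=(f_j-f)^2(X)-2\varepsilon(f_j-f)(X)$ has mean $e_j$, and $\E|Z_j|^l\le l!\,(CA_1)^{l-1}e_j$ for $l\ge2$.
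By Bernstein's inequality, with probability at least $1-2Me^{-y}$ all sample means satisfy
$|\bar Z_j-e_j|\le\delta e_j/4+CA_1y/(\delta N)$. Use $\bar Z_{\hat\jmath}\le\bar Z_j$ and integrate over $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}

Split the sample into blocks of sizes $n_1,n_2,n_2$, where $n_2=\lfloor n/\log n\rfloor$. The third block is
reserved for Theorem~\ref{thm:adapt}.

\emph{Step 1 (cells).} Intersect $\Theta$ with the translates in Lemma~\ref{lem:cells}(a). This gives at most
$e^{Cm}$ nonempty closed convex cells $\Theta_i$. Let $\theta_i$ be the point of $\Theta_i$ nearest to
$\theta^*$. For $\theta\in\Theta_i$, convexity gives $\langle\theta-\theta_i,\theta_i-\theta^*\rangle\ge0$.
Hence $h=\theta-\theta_i$ satisfies
\begin{equation}
h\in\cD,\qquad \|h\|^2\le\|\theta-\theta^*\|^2-\|\theta_i-\theta^*\|^2\le\rho(\theta_i)^2 .
\label{eq:pyth}
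\end{equation}

\emph{Step 2 (the estimator).} For each $i$, regard $T=T_{\theta_i}$ as a map into $\R^{n_1}$ with the empirical
inner product of the first block. Let $(\hat\lambda_j,\hat\varphi_j)$ be an orthonormal eigensystem of the
resulting operator $TT^*$. Let $U$ be the vector of residuals $Y_l-f_{\theta_i}(X_l)$. For each $\tau$ with
$\sqrt\tau\in\{\alpha,2\alpha,\dots,\lceil\log^2n\rceil\alpha\}$, form
\[
L_\tau U=\sum_j\Big(1-\sqrt{\tau/\hat\lambda_j}\Big)_+\langle U,\hat\varphi_j\rangle_{n_1}\,\hat\varphi_j .
\]
Let $\hat h$ be the minimizer of least norm of $h'\mapsto\|Th'-L_\tau U\|_{n_1}$ over the weakly compact convex
set $\Theta_i-\theta_i$. The candidate indexed by $(i,\tau)$ is $f_{\theta_i+\hat h}$. Select among all
candidates on the second block.

\emph{Step 3 (one candidate is good).} Let the true parameter be $\theta=\theta_i+h\in\Theta_i$, and write
$\lambda=\lambda(\theta_i)$ and $\rho=\rho(\theta_i)$. Let $\cH_0$ consist of those $h'$ whose components vanish
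on regular grids of order $m$ points in the cubes $[-K,K]^{d_v}$. Its codimension is $m'\le Cm$. By (F1),
$|h'|_0\le Cm^{-1/\max_vd_v}\|h'\|$ on $\cH_0$. Choose $R$ and $c_0$ so that Lemma~\ref{lem:norms} at $\theta_i$
covers both the unit ball of $\cH_0$ and the set $\{h'\in\cD:\|h'\|\le2B\}$. Condition on a design for which
its conclusion holds. The other designs contribute $O(e^{-k})$ to the risk, since all candidates are bounded.

The min--max principle gives $\hat\lambda_{j+m'}^{1/2}\le\lambda_j^{1/2}+3\alpha$. Given
$t\in[\eta\Delta,\Delta/\eta]$, choose a grid value $\tau$ with $3\alpha\le\sqrt\tau-\sqrt t\le4\alpha$. Then
$\tau=t+o(\Delta)$. Since $(a+c)/(b+c)\ge\min(a/b,1)$ for $a,b,c>0$, we also have
\[
\Phi(\hat\lambda,\tau)\le m'+\Phi(\lambda,t).
\]
By Lemma~\ref{lem:cells}(b), $U=Th+\varepsilon+e$ with $\|e\|_\infty=o(\sqrt\Delta)$. The map $L_\tau$ is a
contraction, and $(I-L_\tau)T$ has norm at most $\sqrt\tau$. Averaging over the noise and using \eqref{eq:pyth},
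\[
\E\|L_\tau(Th+\varepsilon)-Th\|_{n_1}^2\le\rho^2\tau+\frac{\sigma^2}{n_1}\Phi(\hat\lambda,\tau)
\le\rho^2t+\frac{\sigma^2}{n}\Phi(\lambda,t)+o(\Delta).
\]
Projection onto the convex set $T(\Theta_i-\theta_i)$ does not increase the distance to $Th$. Also
$\hat h\in\cD$, $\hat h-h\in\cD$ and $\|\hat h-h\|\le2B$. Lemmas~\ref{lem:cells}(b) and~\ref{lem:norms}
therefore give
\[
\|f_{\theta_i+\hat h}-f_\theta\|_P\le\|T(\hat h-h)\|_{n_1}+o(\sqrt\Delta)
\le\|L_\tau(Th+\varepsilon)-Th\|_{n_1}+o(\sqrt\Delta).
\]
Optimize over $t$ and apply Lemma~\ref{lem:count}(b). Some candidate then has risk at most
$S_n+C\eta^{1/(2s)}\Delta+o(\Delta)$.

\emph{Step 4 (selection).} By Lemma~\ref{lem:select} with $\delta=1/\log n$, selection multiplies this bound by
$1+o(1)$ and adds $Cm\log^2n/n=o(\Delta)$. The estimator does not depend on $\eta$, so we may let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}

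Fix $\eta\in(0,1)$ and $\theta\in\Theta$. Write $T=T_\theta$, $\lambda=\lambda(\theta)$, $\rho=\rho(\theta)$ and
$\epsilon^2=\sigma^2/n$. It suffices to show that
\begin{equation}
R_n\ge\cP_n(\lambda,\rho)-C\eta^{1/(2s)}\Delta-o(\Delta)
\label{eq:goal}
\end{equation}
uniformly in $\theta$. If $\rho\le\eta$ this follows from \eqref{eq:crude}, so assume $\rho>\eta$.

\emph{Step 1 (the threshold).} Put $\ell_j(t)=(1-\sqrt{t/\lambda_j})_+$ and
$b(t)=\epsilon^2\sum_{\lambda_j>t}\ell_j(t)/\sqrt{t\lambda_j}$. The function $b$ is continuous, nonincreasing and
eventually zero. Let $t$ be the smallest number at least $\eta\Delta$ with $b(t)\le\rho^2$, and write
$\ell_j=\ell_j(t)$. We have $tb(t)=\epsilon^2\sum_j\ell_j(1-\ell_j)$, and either $b(t)=\rho^2$ or $t=\eta\Delta$.
Therefore
\begin{equation}
\epsilon^2\sum_j\ell_j=tb(t)+\epsilon^2\Phi(\lambda,t)\ge\cP_n(\lambda,\rho)-B^2\eta\Delta .
\label{eq:ell}
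\end{equation}
By Lemma~\ref{lem:count}(a), the number $J$ of eigenvalues above $t$ is at most $C_\eta k$. If $J=0$, then
\eqref{eq:ell} already gives \eqref{eq:goal}.

\emph{Step 2 (the prior).} Choose orthonormal $e_j\in\cH$ and $\varphi_j\in L^2(P)$ with
$Te_j=\sqrt{\lambda_j}\varphi_j$. Let $\Pi$ be the law of $h=\sum_{j\le J}a_je_j$, where the $a_j$ are
independent centered normal variables with variances $(1-\eta)\epsilon^2\ell_j/\sqrt{t\lambda_j}$. These variances
sum to at most $(1-\eta)\rho^2\le\rho^2-\eta^3$, and each is at most $\epsilon^2/t\le\sigma^2/(\eta k)$. By (F4),
$\Pi(\|h\|>\rho)\le e^{-c_\eta k}$.

By Lemma~\ref{lem:cells}(a), for large $n$ some translate of $\cD$ has $\Pi$-measure at least $\frac12e^{-Cm}$.
By (F3), so does $\cD$. Consider
\[
\mathcal A=\{h\in\cD:\ \|h\|\le\rho,\ \langle h,\theta-\theta^*\rangle\le0\}.
\]
By symmetry, $\Pi(\mathcal A)\ge\frac12(\frac12e^{-Cm}-e^{-c_\eta k})$, so $\log(1/\Pi(\mathcal A))=o(k)$. For
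$h\in\mathcal A$ we have $\|\theta+h-\theta^*\|^2\le\|\theta-\theta^*\|^2+\rho^2=B^2$, so $\theta+h\in\Theta$.

\emph{Step 3 (two experiments).} Fix the design $X=(X_1,\dots,X_n)$, and define two laws of $(h,Y)$:
\begin{align*}
\mathbb Q_X:&\quad h\sim\Pi, && Y_i=(f_\theta+Th)(X_i)+\varepsilon_i;\\
\mathbb P_X:&\quad h\sim\Pi(\cdot\mid\mathcal A), && Y_i=f_{\theta+h}(X_i)+\varepsilon_i .
\end{align*}
By Lemma~\ref{lem:cells}(b), uniformly in $X$,
\begin{equation}
\mathrm{KL}(\mathbb P_X\,\|\,\mathbb Q_X)\le\log\frac1{\Pi(\mathcal A)}+\frac{n\,o(\Delta)}{2\sigma^2}=o(k).
\label{eq:kl}
\end{equation}

\emph{Step 4 (an exponential bound in the linear experiment).} The coordinates of $Th$ in the basis
$(\varphi_j)_{j\le J}$ have a diagonal prior covariance $\Lambda$, with entries
$(1-\eta)\epsilon^2\ell_j/(1-\ell_j)$. Let $\Gamma$ be the empirical Gram matrix of the $\varphi_j$, so that
$\E\Gamma=I$. Under $\mathbb Q_X$ the posterior of these coordinates is Gaussian with covariance
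$(\Lambda^{-1}+\epsilon^{-2}\Gamma)^{-1}$. This dominates
\[
\Sigma_X=\big(\Lambda^{-1}+\epsilon^{-2}(\Gamma+\eta I)\big)^{-1}.
\]
The eigenvalues of $\Sigma_X$ are at most $\epsilon^2/\eta$. Hence $\tr\Sigma_X\le C_\eta\Delta$ and
$\tr\Sigma_X^2\le C_\eta\Delta^2/k$. For any estimator $\hat f$, let
\[
E=\big\{\|\hat f-f_\theta-Th\|_P^2\le\tr\Sigma_X-\eta\Delta\big\}.
\]
Project $\hat f-f_\theta$ onto the span of the $\varphi_j$, and condition on $Y$. The posterior is the law of a
$\mathcal N(0,\Sigma_X)$ vector plus an independent vector. So (F3) and (F4) give
\[
\mathbb Q_X(E)\le\Pr\big(|\mathcal N(0,\Sigma_X)|^2\le\tr\Sigma_X-\eta\Delta\big)\le e^{-c_\eta k}.
\]

\emph{Step 5 (return to the network).} By \eqref{eq:kl} and (F5), $\mathbb P_X(E)=o(1)$, uniformly in $X$ and
$\hat f$. Outside $E$, Lemma~\ref{lem:cells}(b) gives
$\|\hat f-f_{\theta+h}\|_P\ge(\tr\Sigma_X-\eta\Delta)_+^{1/2}-o(\sqrt\Delta)$. Thus the expected loss under
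$\mathbb P_X$ is at least $\tr\Sigma_X-\eta\Delta-o(\Delta)$.

The prior $\Pi(\cdot\mid\mathcal A)$ does not depend on $X$, so averaging over $X$ gives a lower bound for
$R_n$. The trace of the inverse is convex on positive definite matrices, whence
\[
\E\tr\Sigma_X\ge\epsilon^2\sum_{j\le J}\Big(\frac{1-\ell_j}{(1-\eta)\ell_j}+1+\eta\Big)^{-1}
\ge(1-\eta)\,\epsilon^2\sum_j\ell_j .
\]
Together with \eqref{eq:ell} and $\cP_n\le C\Delta$, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

For each architecture take the balls with rational radius and with center in a countable dense subset of
$\cH$. List all these balls in one sequence. Compute the estimator of Theorem~\ref{thm:main} for the first
$n$ of them, truncate each at $\pm\log n$, and select among them on the third block. For a fixed ball and
large $n$, truncation does not increase the loss. By Lemma~\ref{lem:select} with $\delta=1/\log n$, selection
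costs a factor $1+o(1)$ and a term $O(\log^5n/n)=o(\Delta)$. So the maximal risk over each listed ball
$\Theta'$ is at most $S_n'+o(\Delta)$, where primes refer to $\Theta'$.

Now let $\Theta$ be any ball and let $\eta\in(0,1)$. Choose a listed ball $\Theta'\supset\Theta$ whose center is
within $\eta^2$ of $\theta^*$ and whose radius is at most $B+2\eta^2$. Then
$\rho'(\theta)^2\le\rho(\theta)^2+C\eta^2$ on $\Theta$, and $\rho'(\theta)^2\le C\eta^2$ on
$\Theta'\setminus\Theta$. On $\Theta$, restrict to $t\in[\eta\Delta,\Delta/\eta]$ by Lemma~\ref{lem:count}(b).
On $\Theta'\setminus\Theta$, use \eqref{eq:crude}. This gives $S_n'\le S_n+C\eta^{1/(2s)}\Delta$. Since $\eta$ is
arbitrary, the claim follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:law}}

We write $\Psi_\#\mu$ for the image of a measure $\mu$ under a map $\Psi$.

\begin{lemma}[Stability of image measures]\label{lem:tv}
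Let $\Psi_i\to\Psi$ in $C^1([0,1]^d;\R^q)$, where $D\Psi$ has rank $q$ almost everywhere, and let
$\varphi_i\to\varphi$ in $L^1$. Then $\Psi_\#(\varphi\,dx)$ has a density, and
$(\Psi_i)_\#(\varphi_i\,dx)$ converges to it in total variation.
\end{lemma}

\begin{proof}
Taking images does not increase total variation. By approximation in $L^1$ and a partition of unity, we may
assume that $\varphi_i=\varphi$ is continuous and supported in a small ball around an interior point where
the rank is $q$. Append $d-q$ coordinate functions to $\Psi$ so that it becomes a diffeomorphism near that
ball. For large $i$ the same coordinates make $\Psi_i$ a diffeomorphism there, and the inverses and Jacobians
converge. By the change-of-variables formula, the image densities in $\R^d$ converge in $L^1$. Now integrate
out the appended coordinates.
\end{proof}

For a compact quadratic form $q$ on $\cH$, let $N(q;t)$ be the number of its eigenvalues above $t$. By the
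min--max principle,
\begin{equation}
N(q+q';t+t')\le N(q;t)+N(q';t').
\label{eq:weylineq}
\end{equation}
Restricting to a subspace of finite codimension, or adding a form of finite rank, changes $N$ by a bounded
amount. For a positive measure $\mu$ on $[-K,K]$ of mass $|\mu|$, put $q_\mu(h)=\sum_v\int h_v^2\,d\mu$.
Lemma~\ref{lem:count}(a) gives
\begin{equation}
N(q_\mu;t)\le C(|\mu|/t)^{1/(2r)} .
\label{eq:smallmass}
\end{equation}

\begin{lemma}[Uniform Weyl law]\label{lem:weyl}
Let $\theta^*$ be transversal, let $\theta_i\to\theta^*$ in $\cH$, and let $t_i\to0$. Put
$q_i(h)=\|T_{\theta_i}h\|_P^2$. Then $t_i^{1/(2r)}N(q_i;t_i)\to V(\theta^*)/\pi$.
\end{lemma}

\begin{proof}
Let $\mathbf h_w$ be the vector of components of $h$ with argument $w$. By \eqref{eq:tangent},
\[
q_i(h)=\sum_w\int\mathbf h_w(y)^\top\nu^i_w(dy)\,\mathbf h_w(y)
+\sum_{w\ne w'}\iint\mathbf h_w(y)^\top\nu^i_{ww'}(dy,dy')\,\mathbf h_{w'}(y').
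\]
Here $\nu^i_w=(u_w)_\#(\mathbf p_w\mathbf p_w^\top P)$ and
$\nu^i_{ww'}=(u_w,u_{w'})_\#(\mathbf p_w\mathbf p_{w'}^\top P)$, both evaluated at $\theta_i$. By (F1), the
features converge in $C^1$ and the sensitivities converge uniformly. By transversality and Lemma~\ref{lem:tv},
$\nu_w^i\to W_w\,dy$ in total variation. Likewise $\nu^i_{ww'}$ converges to a measure with an integrable
density on $[-K,K]^2$.

Approximate all the limiting densities to within $\eta$ in $L^1$ by their averages over a fine grid. Let
$W_w^0$ be the resulting positive semidefinite step functions. A step function on the square defines a form
of finite rank. The remaining errors are integrals of products $h_v(y)h_{v'}(y')$ against measures of total
variation $O(\eta)$, and $2|h_v(y)h_{v'}(y')|\le h_v(y)^2+h_{v'}(y')^2$. So for large $i$,
\[
|q_i-q^0-q^1|\le q_{\mu_i},\qquad q^0(h)=\sum_w\int\mathbf h_w^\top W_w^0\,\mathbf h_w\,dy ,
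\]
where $q^1$ is a fixed form of finite rank and $|\mu_i|\le C\eta$.

To count the eigenvalues of $q^0$, require the components and their first $r-1$ derivatives to vanish at the
grid points. This is a restriction of finite codimension, and it decouples the grid intervals. On an interval
$I$, diagonalize $W_w^0$ by an orthogonal matrix. The space $H_0^r(I)$ has finite codimension in the periodic
Sobolev space of $I$. There the form $a\int_Ih^2$ has eigenvalues $a/(1+(2\pi j/|I|)^{2r})$, $j\in\mathbb Z$.
The number of these above $t$ is $\pi^{-1}|I|(a/t)^{1/(2r)}+O(1)$. Summing,
\[
t^{1/(2r)}N(q^0;t)\longrightarrow\frac1\pi\sum_w\int\tr\big((W_w^0)^{1/(2r)}\big)\qquad(t\to0).
\]
As $\eta\to0$ the right side tends to $V(\theta^*)/\pi$. Indeed, $W\mapsto\tr W^{1/(2r)}$ is H\"older continuous
of order $1/(2r)$ on positive semidefinite matrices, and the interval $[-K,K]$ is bounded.

Finally, \eqref{eq:weylineq} and \eqref{eq:smallmass} place $N(q_i;t)$ between $N(q^0;(1+\delta)t)$ and
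$N(q^0;(1-\delta)t)$, up to an error $C(\eta/(\delta t))^{1/(2r)}+\operatorname{rank}q^1$. Let $i\to\infty$, then
$\eta\to0$, then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $N_\theta$ be the counting function of $\lambda(\theta)$. Then
\begin{equation}
\Phi(\lambda(\theta),t)=\int_1^\infty N_\theta(yt)\,dG(y).
\label{eq:layer}
\end{equation}
Put
\[
c_r=\int_1^\infty y^{-1/(2r)}\,dG(y)=\int_0^1(1-x^r)^2\,dx=\frac{2r^2}{(r+1)(2r+1)} .
\]
By Lemma~\ref{lem:weyl} and dominated convergence, with the bound of Lemma~\ref{lem:count}(a),
\[
t^{1/(2r)}\Phi(\lambda(\theta),t)\longrightarrow A:=c_rV(\theta^*)/\pi\qquad\text{as }(\theta,t)\to(\theta^*,0).
\]
For $a\ge0$, elementary calculus gives
\begin{equation}
\inf_{t>0}\Big\{B^2t+\frac{\sigma^2a}{n}\,t^{-1/(2r)}\Big\}
=(2r+1)\,B^{\frac2{2r+1}}\Big(\frac{\sigma^2a}{2rn}\Big)^{\frac{2r}{2r+1}} .
\label{eq:calc}
\end{equation}
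Fix $\delta>0$. For small $B$ and large $n$, the bound $\rho(\theta)\le B$ shows that $S_n$ is at most
\eqref{eq:calc} with $a=A+\delta$. For any $B$ and large $n$, the choice $\theta=\theta^*$ shows that $S_n$ is at
least \eqref{eq:calc} with $a=(A-\delta)_+$. In both cases only values $t\to0$ matter. Apply
Theorem~\ref{thm:main}, let $\delta\to0$, and substitute the value of $c_r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:twin}}

Define $\kappa$ by $\kappa^{2r+1}=\pi rB^2n/(c_r\sigma^2)$. The value of \eqref{eq:calc} that corresponds to
$V=2$ is then $(2r+1)B^2\kappa^{-2r}$. Let $\omega$ be smooth with compact support, and put
$\chi(\xi)=|\int_0^1e^{i\xi\omega(x)}dx|$. Obtain $\theta_n$ from $\theta^*$ by setting $\psi_{22}=\omega/\kappa$.
Then $\rho(\theta_n)\to B$. The inner functions have zero sensitivity. So, with $h_1,h_2$ the outer components
of $h$,
\[
T_{\theta_n}h=h_1(x_1)+h_2\big(x_1+\omega(x_2)/\kappa\big).
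\]

\emph{Step 1 (the spectrum).} On $1$-periodic pairs $(h_1,h_2)$, the form $\|T_{\theta_n}h\|_P^2$ splits into
$2\times2$ Fourier blocks. Its eigenvalues are
\[
\frac{1\pm\chi(2\pi j/\kappa)}{1+(2\pi j)^{2r}},\qquad j\in\mathbb Z .
\]
Take $h_1,h_2\in H_0^r(0,1)$. Extension by zero and periodic extension give the same integrand outside a set
of measure $O(1/\kappa)$. The two forms therefore differ by at most $q_\mu$, for some $\mu$ with
$|\mu|=O(1/\kappa)$. Apply \eqref{eq:weylineq}, \eqref{eq:smallmass} and \eqref{eq:layer} with
$t=(\tau\kappa)^{-2r}$, and pass from Riemann sums to integrals. Locally uniformly in $\tau>0$, we obtain
\[
\Phi(\lambda(\theta_n),t)\ge\frac\kappa\pi\Big(2c_r\tau+\int_0^\infty Z(\xi,\tau)\,d\xi-o(1)\Big),
\]
where, with $y=(\tau/\xi)^{2r}$,
\[
Z(\xi,\tau)=G\big((1+\chi(\xi))y\big)+G\big((1-\chi(\xi))y\big)-2G(y).
\]
By Lemma~\ref{lem:count}(b) and Theorem~\ref{thm:main},
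\begin{equation}
\liminf_{n}\frac{R_n}{B^2\kappa^{-2r}}\ge\min_{\tau>0}\Big\{\tau^{-2r}+2r\tau+\frac r{c_r}\int_0^\infty Z(\xi,\tau)\,d\xi\Big\}.
\label{eq:twinmin}
\end{equation}
It remains to choose $\omega$ so that this minimum exceeds $2r+1$.

\emph{Step 2 (choice of $\omega$).} Since $Z\ge-G(y)$, the expression in braces is at least $\tau^{-2r}+r\tau$.
Since $|Z|\le2$, and $Z=0$ when $y\le1/2$, its minimizers lie in a compact set that does not depend on
$\omega$. The minimum is also continuous under locally uniform convergence of $\chi$. It therefore suffices to
find a step function $\omega$, which can then be smoothed.

Let $\omega$ take the values $0,2\pi,\dots,2\pi(M-1)$ on $M$ intervals of equal length. Then
\[
\chi(\xi)=\Big|\frac{\sin\pi M\xi}{M\sin\pi\xi}\Big|\le\min\Big\{1,\frac1{2M\operatorname{dist}(\xi,\mathbb Z)}\Big\}.
\]
The derivative $G'$ is Lipschitz and $y^2G''(y)$ is bounded, so $|Z|\le C\chi^2$. Hence $\int|Z|\,d\xi=O(1/M)$
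on compact sets of $\tau$. The minimizers $\tau_M$ therefore tend to $1$, the unique minimizer of
$\tau^{-2r}+2r\tau$.

For large $M$ we have $Z(\xi,\tau_M)=0$ when $\xi\ge3/2$. On $(0,1/2]$ substitute $\xi=z/M$. Then $y\to\infty$
and $\chi\to|\sin\pi z|/(\pi z)<1$, so $Z\to0$. On $[1/2,3/2]$ substitute $\xi=1+z/M$, so that $y\to1$. By
dominated convergence,
\[
M\int_0^\infty Z(\xi,\tau_M)\,d\xi\longrightarrow\int_\R G\Big(1+\Big|\frac{\sin\pi z}{\pi z}\Big|\Big)\,dz>0 .
\]
Since $\tau^{-2r}+2r\tau\ge2r+1$, the minimum in \eqref{eq:twinmin} exceeds $2r+1$ for large $M$. The choice of
$\omega$ depends only on $r$. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}

Fix $L>0$. For $r\le3/2$ we have $\int\xi^2(1+|\xi|^{2r})^{-1}d\xi=\infty$, so the functional $g\mapsto g'(0)$ is
unbounded in the $H^r$ norm. Choose a smooth compactly supported $g$ with $g'(0)=L$ and norm at most $B/4$.
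Subtract $\zeta(y/\delta)(g(y)-g(0)-Ly)$, where $\zeta$ is a smooth cutoff equal to one on $[-1,1]$. This
correction has $H^2$ norm $O(\delta^{1/2})$. For small $\delta$ we obtain a function $g_1$ of norm at most $B/2$
that is affine with slope $L$ on $[-\delta,\delta]$.

Fix a nonzero smooth $\phi$ supported in $(0,1)$. For $\omega\in\{-1,1\}^J$ put
\[
\psi_{11}(x)=cJ^{-r}\sum_{j=1}^{J}\omega_j\,\phi(Jx-j+1),
\]
and set all components other than $g_1$ and $\psi_{11}$ to zero. By interpolation between $L^2$ and $H^2$, the
norm of $\psi_{11}$ is at most $B/2$ for a constant $c>0$ that does not depend on $J$ or $L$. For large $J$ we
have $\|\psi_{11}\|_\infty\le\delta$, and so $f_\theta=g_1(0)+L\psi_{11}(x_1)$.

Take $J=\lceil(L^2n)^{1/(2r+1)}\rceil$. Changing one sign moves $f_\theta$ by a squared distance of order
$L^2J^{-2r-1}\asymp1/n$. The corresponding Gaussian experiments have divergence bounded independently of $L$.
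Assouad's lemma \citep[Section~2.7.2]{tsybakov2009} gives, for large $n$,
\[
R_n\ge c'J/n\ge c'L^{2/(2r+1)}n^{-2r/(2r+1)},
\]
with $c'>0$ independent of $L$. Since $L$ is arbitrary, the claim follows. \qed

\end{document}
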